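# On equilibrium seeking in linearly coupled games: A classification of the coupling matrices by query complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study games in which a fixed matrix $M$ couples agents with arbitrary smooth convex local costs and compact convex constraints, while the dimension $d$ of the strategies may grow. We classify all $M$ by the number of first-order queries that a deterministic algorithm needs to reach an equilibrium residual $\varepsilon$. A bound polynomial in $d$ and $\log(1/\varepsilon)$ holds if and only if $I-M$ is a limit of matrices that are strictly pseudocontractive in agent-weighted norms. The same condition characterizes convergence of the projected Mann iteration to a unique limit for all strongly convex local costs. A bound polynomial in $d$ and $1/\varepsilon$ holds if and only if every strongly connected component of $M$ satisfies this condition or describes a team, possibly facing a jointly convex opposing team. Every other matrix requires $e^{\Omega(d)}$ queries at a constant accuracy. Constants depend on $M$ and on the smoothness bound, which must be large enough for the lower bounds.

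## I. Introduction

In many multi-agent systems, each agent has a private convex cost and interacts with the others through a linear map, typically a weighted adjacency matrix [2], [3]. The network is fixed, whereas the local costs and constraints vary between applications. One would therefore like to tell from the network alone whether an equilibrium can be found efficiently.

Three sufficient conditions are well known. The game may be monotone after weighting the agents [3], [4]. It may have a weighted potential [5]. Or it may be a min-max problem that is concave on one side [6], [7].

Belgioioso, Fabiani, Blanchini and Grammatico [1] asked for conditions that are also necessary. They proved that a linear Mann iteration converges exactly when its matrix is strictly pseudocontractive in some Hilbert norm, and used this to certify that pseudo-gradient dynamics can fail. Their analysis leaves out the nonlinear costs and projections that motivated it. It also leaves open whether another algorithm could succeed when the iteration fails.

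The lower bounds known to us concern classes of problems rather than a prescribed coupling. They cover Brouwer fixed points [8], polymatrix and team games [9], [10], and min-max problems with product constraints [11], [12]. The closest is [12], which proves a bound of $2^{d^{\Omega(1)}}$ queries for min-max problems on the cube at inverse-polynomial accuracy.

In this paper we classify every coupling matrix (Section III). Up to limits and cascades, the three conditions above are the only sources of tractability. With at least three agents, almost every matrix lies at one of two extremes: either the projected iteration converges linearly in every dimension, or every algorithm needs exponentially many queries.

The main step shows that convex agents can use any violation of these conditions to simulate a nonconvex min-max problem (Section IV). Section V proves the lower bound needed for that problem, by adapting the construction of [11], [12]. Section VI completes the proofs, and Section VII treats consensus networks and two-player games.

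*Notation.* $\langle\cdot,\cdot\rangle$ and $|\cdot|$ are the Euclidean (Frobenius) inner product and norm, and $|x|_D^2=\langle x,Dx\rangle$. The operator norm is $\|\cdot\|$. For a closed convex set $X$, $\mathrm{proj}_X$ is the projection and $\mathcal N_X$ the normal cone. The *residual* of an inclusion $0\in F(x)+\mathcal N_X(x)$ at $x\in X$ is the distance from $0$ to its right-hand side. A function is *$L$-smooth* if its gradient, taken along the affine hull of its domain, is $L$-Lipschitz.

## II. Mathematical definitions

### A. Linearly coupled games

Fix $N$ agents, sizes $n_1+\dots+n_N=n$, and a block matrix $M=[M_{ij}]\in\mathbb R^{n\times n}$ with symmetric diagonal blocks. Agent $i$ chooses $x_i$ in a nonempty closed convex subset $X_i$ of the unit ball of $\mathbb R^{n_i\times d}$. Its cost is

$$
g_i(x_i)+\tfrac12\langle x_i,M_{ii}x_i\rangle+\sum_{j\ne i}\langle x_i,M_{ij}x_j\rangle ,
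$$

where $g_i$ is convex and $L$-smooth on $X_i$. Network games with strategies in $\mathbb R^d$ correspond to $n_i=1$.

Let $X=\prod_iX_i$ and $g=\sum_i g_i$. An *$\varepsilon$-equilibrium* is a point with residual at most $\varepsilon$ in

$$
0\in F(x)+\mathcal N_X(x),\qquad F(x)=\nabla g(x)+Mx. \tag{1}
$$

Exact solutions exist by Brouwer's theorem. If all $M_{ii}\succeq0$, they are the Nash equilibria. In that case an $\varepsilon$-equilibrium is a $2\varepsilon$-Nash equilibrium, and one projected gradient step turns an $\varepsilon$-Nash equilibrium into an $O(\sqrt\varepsilon)$-equilibrium.

### B. Algorithmic definitions

With $A=I-M$, the projected version of the iteration in [1] is

$$
x(k+1)=\mathrm{proj}_X\big[(1-\alpha_k)x(k)+\alpha_k\big(Ax(k)-\nabla g(x(k))\big)\big],\qquad x(0)\in X. \tag{2}
$$

A *Mann sequence* satisfies $\alpha_k>0$, $\alpha_k\to0$ and $\sum_k\alpha_k=\infty$.

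**Definition 1 (Query complexity).** An algorithm knows $M$, $L$, $\varepsilon\in(0,1/2]$ and the sets $X_i$. A query at $x\in X$ returns all $g_i(x_i)$ and $\nabla g_i(x_i)$. We denote by $Q_M(d,L,\varepsilon)$ the least worst-case number of queries with which a deterministic algorithm finds an $\varepsilon$-equilibrium. □

This quantity is nondecreasing in $d$ and $L$. Unless called absolute, constants may depend on $M$ and $L$. They never depend on $d$ or $\varepsilon$.

### C. Operator-theoretic definitions

A *weight matrix* is $D=\mathrm{diag}(\omega_iI_{n_i})$ with all $\omega_i>0$. For a set $S$ of agents, $M[S]$ is the corresponding principal submatrix. The *components* of $M$ are the submatrices given by the strongly connected components of the digraph $\{(i,j):i\ne j,\ M_{ij}\ne0\}$.

**Definition 2 (Diagonal stability).** We write $M\in\mathcal S$ if $DM+M^\top D\succ0$ for some weight matrix $D$. We write $M\in\overline{\mathcal S}$ if $M+\delta I\in\mathcal S$ for every $\delta>0$. □

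The matrix $A$ is $\kappa$-strictly pseudocontractive in $|\cdot|_D$ exactly when $(1-\kappa)M^\top DM\preceq DM+M^\top D$. Thus $M\in\mathcal S$ means that $A$ is strictly pseudocontractive in a weighted norm and has no nonzero fixed point. Lemma 1 shows that $\overline{\mathcal S}$ is the closure of $\mathcal S$.

**Definition 3 (Team matrix).** $M$ is a *team matrix* if there are a weight matrix $D$ and a partition of the agents into possibly empty sets $S_+,S_-$ such that:

- $\Sigma M$ is symmetric, where $\Sigma$ equals $D$ on $S_+$ and $-D$ on $S_-$;
- $(DM)[S_-]\succeq0$. □

The case $S_-=\varnothing$ gives weighted potential games.

## III. Main results: Necessary and sufficient conditions on the coupling

We begin with constant step sizes.

**Proposition 1 (Krasnoselskij iteration).** The following statements are equivalent:

(i) $M\in\mathcal S$;

(ii) for every $L$ there are $\alpha>0$, $C$ and $q<1$ such that (2) with $\alpha_k=\alpha$ has residual at most $Cq^k$ for $k\ge1$, in every game and dimension;

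(iii) for every $L$, $\sup_dQ_M(d,L,\varepsilon)=O(\log(1/\varepsilon))$.

If they fail, then $\sup_dQ_M(d,L,\varepsilon)=\Omega(\varepsilon^{-1/2})$ for all large $L$. □

The next statement is a nonlinear counterpart of [1, Theorem 2]. It links the behavior of the Mann iteration to what any algorithm can achieve.

**Theorem 1 (Mann iteration and high accuracy).** Fix a Mann sequence. The following statements are equivalent:

(i) $M\in\overline{\mathcal S}$;

(ii) in every dimension and every game with strongly convex $g_i$, the iteration (2) converges to a limit that does not depend on $x(0)$;

(iii) for every $L$, $Q_M(d,L,\varepsilon)=O(d\log(1/\varepsilon))$;

(iv) for every $L$, $Q_M(d,L,\varepsilon)$ is bounded by a polynomial in $d$ and $\log(1/\varepsilon)$.

If they fail, then $Q_M(2n,L,\varepsilon)=\Omega(\varepsilon^{-1/2})$ for all large $L$. □

Our principal result identifies all tractable couplings.

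**Theorem 2 (Tractability).** The following statements are equivalent:

(i) every component of $M$ belongs to $\overline{\mathcal S}$ or is a team matrix;

(ii) for every $L$, $\sup_dQ_M(d,L,\varepsilon)$ is bounded by a polynomial in $1/\varepsilon$;

(iii) for every $L$, $Q_M(d,L,\varepsilon)$ is bounded by a polynomial in $d$ and $1/\varepsilon$.

If they fail, there are $L,\varepsilon_0>0$, depending only on $M$, such that

$$
Q_M(d,L,\varepsilon_0)=e^{\Theta(d)}\qquad(d\to\infty).
$$

This lower bound also holds for randomized algorithms that succeed with probability at least $2/3$. □

## IV. Operator-theoretic characterization of coupling matrices

We first recall the theorem of the alternative of Barker, Berman and Plemmons [13], in block form.

**Lemma 1 (Certificate).** $M\notin\mathcal S$ if and only if some nonzero $V\in\mathbb R^{n\times n}$, with row blocks $V_i$, satisfies $\langle V_i,(MV)_i\rangle\le0$ for all $i$. Moreover, $\overline{\mathcal S}$ is the closure of $\mathcal S$. □

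*Proof.* Such a $V$ gives $\langle V,DMV\rangle\le0$ for every weight matrix, so $M\notin\mathcal S$.

Conversely, let $M\notin\mathcal S$. The convex cone $\{DM+M^\top D:\omega_i\ge0\}$ contains no positive definite matrix, because a zero weight produces a zero diagonal block. By separation, there is $VV^\top\neq0$ such that $\sum_i\omega_i\langle V_i,(MV)_i\rangle\le0$ for all $\omega\ge0$.

Clearly $\overline{\mathcal S}$ lies in the closure of $\mathcal S$. If $M+\delta I\notin\mathcal S$ with $\delta>0$, its certificate satisfies $\langle V_i,(MV)_i\rangle<0$ whenever $V_i\ne0$. It is then a certificate for every matrix near $M$. ∎

Next, we let one agent play several roles in orthogonal parts of its strategy space.

**Definition 4 (Realized matrix).** A *gadget* is a finite family of *copies*. Copy $a$ belongs to an agent $i(a)$ and has a nonzero matrix $V^a\in\mathbb R^{n_{i(a)}\times r}$. Distinct copies of one agent have orthogonal matrices. Put

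$$
K_{ab}=\langle V^a,M_{i(a)i(b)}V^b\rangle .
$$

The copies are divided into *ports* $P$ and *internal copies* $I$. Internal copies carry numbers $\beta_a\ge0$ such that $\hat K=K_{II}+\mathrm{diag}(\beta)$ is diagonally stable, with one weight per copy. The gadget *realizes*

$$
W=K_{PP}-K_{PI}\hat K^{-1}K_{IP}. \qquad\square
$$

**Lemma 2 (Simulation).** Let a gadget realize $W$. Consider

$$
0\in\nabla f(\xi)+W\xi+\mathcal N_Y(\xi),\qquad Y=\prod_{a\in P}Y_a, \tag{3}
$$

where each $Y_a\subset\mathbb R^m$ is nonempty, closed, convex and contained in the ball of radius $B$. Suppose that $f$ is $B$-smooth and is a sum of convex functions, each depending on the ports of one agent. Then a point with residual at most $\varepsilon$ can be found with $Q_M(rm,L,\varepsilon/C)$ queries to $f$. Here $L$ and $C$ depend only on $B$ and the gadget. □

*Proof.* Restrict agent $i$ to the strategies

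$$
x_i=\sum_{a:\,i(a)=i}V^a\otimes\xi_a^\top,\qquad \xi_a\in\mathbb R^m.
$$

An agent without copies has $X_i=\{0\}$. This parametrization is an isometry up to fixed scalings, and it pulls the coupling $M$ back to $K$.

Give the ports the cost $f$ and the constraints $Y_a$. Give each internal copy the cost $\beta_a|\xi_a|^2/2$. Constrain it to a ball large enough that $\xi_I^0=-\hat K^{-1}K_{IP}\xi_P$ is feasible for all $\xi_P\in Y$.

At a point with residual $\varepsilon'$, we have

$$
\hat K(\xi_I-\xi_I^0)+\mathbf n=O(\varepsilon')
$$

for a normal vector $\mathbf n$ at $\xi_I$. Take the inner product with $\xi_I-\xi_I^0$, using the weights of $\hat K$. The normal term is nonnegative, so $|\xi_I-\xi_I^0|=O(\varepsilon')$. Substitution in the port equations gives (3) with residual $O(\varepsilon')$.

Finally, replace $X_i$ by $X_i/R$ and $g_i$ by $R^{-2}g_i(R\,\cdot)$, with a constant $R$ that places the sets in unit balls. This preserves $M$ and smoothness, and divides residuals by $R$. Each query to the game costs one query to $f$. ∎

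Call an agent *active* if it owns the only port of a gadget that realizes a negative number.

**Lemma 3 (Negative curvature).**

(i) If $(M+\delta I)[S]\notin\mathcal S$ with $\delta\ge0$, some agent in $S$ owns the only port of a gadget with $r\le n$ that realizes a number $W\le0$. If $\delta>0$, then $W<0$.

(ii) If $W$ is realized and port $a$ belongs to an active agent, then $W-te_ae_a^\top$ is realized for every $t>0$, with ports at the same agents. □

*Proof.* (i) Shrink $S$ to a minimal set with the stated property, and take a certificate $V$ from Lemma 1, extended by zero outside $S$. By minimality, $V_i\neq0$ for every $i\in S$. Use one copy $V_i$ of each such agent, and set

$$
\beta_i=-\langle V_i,(MV)_i\rangle\ge\delta|V_i|^2,\qquad\text{so that}\qquad (K+\mathrm{diag}\,\beta)\mathbf 1=0. \tag{4}
$$

Choose any $p\in S$ as the port, and let $I=S\setminus\{p\}$. By minimality, the restriction of $M+\delta I$ to these agents is diagonally stable, with some weights $\omega_i$. For a nonzero $t\in\mathbb R^I$, put $Z_i=t_iV_i$ on $I$ and $Z_i=0$ elsewhere. Then

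$$
\sum_{i\in I}\omega_it_i(\hat Kt)_i\ \ge\ \sum_{i\in I}\omega_i\langle Z_i,(MZ)_i+\delta Z_i\rangle>0 .
$$

Hence $\hat K$ is diagonally stable. By (4), the realized number is $-\beta_p$.

(ii) Place the given gadget and the one-port gadget of the active agent in disjoint sets of columns. In the latter, multiply the matrices by $s>0$ and the numbers $\beta$ by $s^2$. Merge its port with $a$ by adding their matrices. The internal matrix is block diagonal, so the two Schur complements add. The entry $W_{aa}$ therefore decreases by a positive multiple of $s^2$, and the other entries are unchanged. ∎

A *walk* from $p$ to $q$ consists of agents $p=j_0,\dots,j_r=q$, with $r\ge1$ and $j_{s-1}\ne j_s$, together with scalar indices $k_s$ in block $j_{s-1}$ and $l_s$ in block $j_s$. Its forward and backward weights are

$$
w=\prod_{s=1}^rM(k_s,l_s),\qquad w'=\prod_{s=1}^rM(l_s,k_s).
$$

**Lemma 4 (Walks).** For every walk from $p$ to $q$, some $W\in\mathbb R^{2\times2}$ is realized with ports at $p$ and $q$ and with $(W_{12},W_{21})=c\,(w,w')$, where $c\ne0$. The case $p=q$ is allowed. □

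*Proof.* For $s=0,\dots,r$, take a copy $V^s$ of agent $j_s$. Its column $s$ is $e_{l_s}$ if $s\ge1$, its column $s+1$ is $e_{k_{s+1}}$ if $s<r$, and its other columns vanish.

Nonconsecutive copies use disjoint columns, and consecutive copies belong to different agents. Thus the orthogonality condition holds and $K$ is tridiagonal, with

$$
K_{s-1,s}=M(k_s,l_s),\qquad K_{s,s-1}=M(l_s,k_s).
$$

Let copies $0$ and $r$ be the ports, and take $\beta$ large enough that $\hat K+\hat K^\top\succ0$. The cofactor formula for the corner entries of $\hat K^{-1}$ gives $c=(-1)^{r-1}/\det\hat K$, with $c=1$ if $r=1$. ∎

We now show that every matrix excluded by Theorem 2 simulates the same problem. For a centered ball $\mathbb B\subset\mathbb R^m$ and possibly nonconvex functions $\varphi,\psi$, consider

$$
0\in\nabla\varphi(\xi)+\zeta+\mathcal N_{\mathbb B}(\xi),\qquad
0\in\nabla\psi(\zeta)-\xi+\mathcal N_{\mathbb B}(\zeta). \tag{5}
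$$

**Lemma 5 (Skew coupling).** Suppose that a component of $M$ is neither in $\overline{\mathcal S}$ nor a team matrix. Fix bounds on the radius of $\mathbb B$ and on the smoothness of $\varphi,\psi$. Then there are $r,L,C$, independent of $m$ and $\varepsilon$, such that (5) can be solved to residual $\varepsilon$ with $Q_M(rm,L,\varepsilon/C)$ queries. □

*Proof.* We use only the agents of that component, and denote it again by $M$. By Lemma 3(i), it has an active agent $p$.

*Case 1: some walk from $p$ to $p$ has $w\ne w'$.* Lemma 4 gives a matrix $W$ with both ports at $p$. After possibly exchanging the ports, $a=(W_{12}-W_{21})/2>0$. Set

$$
f(\xi,\zeta)=a\varphi(\xi)+a\psi(\zeta)-\tfrac12\big\langle(\xi,\zeta),W(\xi,\zeta)\big\rangle .
$$

By Lemma 3(ii), we may take both diagonal entries of $W$ so negative that $f$ is convex. Then (3) is a positive multiple of (5), and Lemma 2 applies.

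*Case 2: every such walk has $w=w'$.* We argue as in Kolmogorov's criterion for reversibility. By strong connectivity, each nonzero entry $M(k,l)$ between different agents lies on a closed walk at $p$ with $w\ne0$. Hence $M(l,k)\ne0$ as well.

Put $\sigma_p=1$, and $\sigma_j=w/w'$ for a walk from $p$ to $j$ with $w\ne0$. Appending a fixed return walk of nonzero weight shows that $\sigma_j$ does not depend on the choice. Extending a walk by one step gives $\sigma_iM_{ij}=\sigma_jM_{ji}^\top$. Thus $\Sigma M$ is symmetric, where $\Sigma=\mathrm{diag}(\sigma_iI_{n_i})$.

Let $D=\mathrm{diag}(|\sigma_i|I_{n_i})$ and $S_\pm=\{i:\pm\sigma_i>0\}$. Neither $\Sigma$ nor $-\Sigma$ satisfies Definition 3. Therefore both symmetric matrices $(DM)[S_\pm]$ have a negative eigenvalue. By Sylvester's law of inertia, so do both $M[S_\pm]$. Each becomes singular after adding some $\delta I$ with $\delta>0$, so Lemma 3(i) gives active agents $p_\pm\in S_\pm$.

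A walk from $p_+$ to $p_-$ with $w\neq0$ satisfies $\sigma_{p_+}w=\sigma_{p_-}w'$, hence $ww'<0$. After ordering the ports, Lemma 4 gives $W_{12}>0>W_{21}$. Assign them the costs

$$
W_{12}\,\varphi(\xi)-\tfrac12W_{11}|\xi|^2,\qquad |W_{21}|\,\psi(\zeta)-\tfrac12W_{22}|\zeta|^2 .
$$

By Lemma 3(ii), both can be made convex. The two rows of (3) are then positive multiples of those of (5), and Lemma 2 applies. ∎

## V. A lower bound for skew-coupled gradients

We hide a long path, as in [8], along random directions that are revealed a few at a time, as in [14]. The two-level objective in Lemma 7, with replicas carrying different quadratic coefficients, is due to Bernasconi and Castiglioni [11] and was given an oracle form in [12]. We make it sparse, so that its constants do not depend on the dimension.

Fix a smooth nondecreasing $\theta:\mathbb R\to[0,1]$ that vanishes exactly on $(-\infty,1]$ and equals $1$ on $[2,\infty)$. Let $\chi(t)=1-\theta(t-1)$, so that $\chi=1$ for $t\le2$ and $\chi=0$ for $t\ge3$.

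**Lemma 6 (Sparse path).** There are absolute constants $\tau\in(0,1/8)$ and $C$ such that, for every $T\ge3$, some smooth map $\Gamma:\mathbb R^T\to\{z\ge0:\|z\|_1\le1\}$ has the following properties:

(a) its first and second partial derivatives have $\ell_1$-norm at most $C$, and $\Gamma(y)$ is unchanged if coordinates $y_j\le\tau$ are set to zero;

(b) if $l\ge1$ and $y_j\le\tau$ for all $j>l$, then $\Gamma_j(y)=0$ for all $j>l+2$;

(c) if $\|\Gamma(y)-y\|_\infty\le2\tau$, then $y_T\ge1/2$. □

*Proof.* For $y\ge0$, let $\bar y=y+e_1/4$ and

$$
\hat y_j=\Big(\bar y_j-\max_{|l-j|\ge2}\bar y_l\Big)_+ ,
$$

where an empty maximum is zero. The map $y\mapsto\hat y$ is $2$-Lipschitz in $\ell_\infty$, and $\hat y$ is supported on at most two consecutive indices.

Let $\gamma:[1,T]\to\mathbb R^T$ interpolate $\gamma(j)=e_j$ linearly. Define

$$
\lambda=\|\hat y\|_1,\quad s=\frac1\lambda\sum_jj\hat y_j,\quad b=\mathrm{proj}_{[-2,2]}(40\lambda-6),\quad \sigma=\mathrm{proj}_{[1,T]}(s+b),
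$$

and $\Gamma_0(y)=\min\{1,10\lambda\}\,\gamma(\sigma)$, with $\Gamma_0(y)=0$ if $\lambda=0$.

On each quadrant spanned by $e_j,e_{j+1}$, the partial derivatives of $s$ are at most $1/\lambda$ in absolute value. The factor $\min\{1,10\lambda\}$ compensates for this. Any two possible values of $\hat y$ are joined within these quadrants through their coordinatewise minimum. Hence $\Gamma_0$ is Lipschitz in $\ell_\infty$ with an absolute constant.

We claim that $z=\Gamma_0(y)$ and $\|z-y\|_\infty\le10^{-3}$ imply $z=e_T$. Note that $\|\hat z-\hat y\|_\infty\le1/500$.

1. Suppose $\lambda\ge1/10$, so that $z=\gamma(\sigma)$. A largest entry $\bar z_j$ is at least $1/2$. Thus $|j-\sigma|<1$, and the entries of $\bar z$ at distance at least two from $j$ are at most $1/4$. It follows that $\hat z_j\ge1/4$ and $\hat y_j>1/5$. Hence $b=2$ and $|s-j|<1$. Then $\sigma<s+2$, which forces $\sigma=T$.

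2. Suppose $\lambda<1/10$, so that $b=-2$. If $\lambda\le1/100$ or $\sigma=1$, then $\hat z_1\ge1/4-1/10$, which contradicts $\hat y_1\le\lambda<1/10$. Otherwise $\sigma=s-2$, and $\hat y$ has an entry above $1/200$ at an index $j>s-1=\sigma+1$. There $\hat z_j=0$, again a contradiction.

To smooth $\Gamma_0$, let $y\in\mathbb R^T$ and draw independent $Y_j\in\{0,\tau,2\tau,\dots\}$ with

$$
\Pr(Y_j\ge q\tau)=\theta(y_j/\tau-q+1),\qquad q=1,2,\dots
$$

Set $\Gamma(y)=\mathbb E\,\Gamma_0(Y)$. We have $Y_j=0$ when $y_j\le\tau$, and always $|Y_j-(y_j)_+|\le2\tau$. The first two derivatives of the law of $Y_j$ have total variation $O(\tau^{-2})$. This gives (a), and (b) follows from $\sigma\le s+2$.

Under the hypothesis of (c), $\|\Gamma_0(y_+)-y_+\|_\infty\le C'\tau$ with $C'$ independent of $\tau$. Choosing $C'\tau\le10^{-3}$ proves (c). ∎

**Lemma 7 (Exponential lower bound).** There are absolute constants $C_0,L_0,\rho,\varepsilon_1,c>0$ such that the following holds for large $m$. In dimension $C_0m$, with $\mathbb B$ of radius $\rho$ and $L_0$-smooth $\varphi,\psi$, solving (5) to residual $\varepsilon_1$ requires $e^{cm}$ queries. This also holds for randomized algorithms that succeed with probability at least $2/3$. □

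*Proof.* We choose absolute constants $\nu,R,\rho,\eta,\Lambda$ in this order. The number $\eta>0$ is taken small enough for each of the finitely many requirements below.

*Step 1: the inner map.* Draw independent uniform unit vectors $v_1,\dots,v_T\in\mathbb R^m$ and uniform linear isometries $U_1,\dots,U_T:\mathbb R^m\to\mathbb R^{\Lambda m}$. Until Step 5, assume that

$$
|\langle v_j,v_l\rangle|\le\eta,\qquad \|U_j^\top U_l\|\le\eta\qquad(j\ne l). \tag{6}
$$

Then any sum of at most $1/\eta$ of the matrices $v_jv_j^\top$, or of the matrices $U_jU_j^\top$, has norm at most $2$. Define

$$
G(z)=\chi(|z|)\sum_j\Gamma_j\big(\langle v_1,z\rangle,\dots,\langle v_T,z\rangle\big)\,v_j .
$$

We have $|G|\le1$. For $|z|\le3$, at most $18/\tau^2$ arguments of $\Gamma$ reach $\tau$. By Lemma 6(a), $G'$ and $G''$ are therefore bounded by absolute constants.

If $|z-G(z)|\le\tau$, then $|z|\le2$ and $|\langle v_j,z\rangle-\Gamma_j|\le\tau+\eta\le2\tau$ for all $j$. Thus

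$$
|z-G(z)|\le\tau\quad\Longrightarrow\quad\langle v_T,z\rangle\ge1/2. \tag{7}
$$

*Step 2: the objective.* Let $\xi=(y,w)$, with blocks $y_t,w_t\in\mathbb R^{\Lambda m}$ for $t=-\nu,\dots,\nu$. Write $y_{kt}=U_k^\top y_t$, $w_{kt}=U_k^\top w_t$ and $\pi(z)=\chi(|z|)z$. Put

$$
r_k=\sum_t|w_{kt}|^2,\qquad u_k=\theta(8r_k/\tau^2),\qquad s_k=\theta\big((\Gamma_k(u)-u_k)/\tau\big),
$$

$$
H_k=\sum_t\langle\pi(w_{kt}),G(y_{kt})\rangle,\qquad
h=\chi(|w|/R)\Big(\tfrac12\sum_tt\,|w_t|^2-\sum_ks_kH_k\Big).
$$

The set $S=\{k:s_k>0\}$ has at most $1/\tau$ elements. For $k\notin S$, all derivatives of $s_k$ vanish. When $|w|\le3R$, at most $144R^2/\tau^2$ indices have $r_k\ge\tau^2/8$, and the other $u_k$ vanish locally. The chain rule gives

$$
|\nabla h|,\ \|\nabla^2h\|\le C_2,
$$

where $C_2$ depends on $\nu$ and $R$, but not on $\eta,\Lambda,T$ or $m$.

*Step 3: stationary points.* We claim that $|\nabla(\langle y,w\rangle+h)|\le\eta$ implies

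$$
r_T>\tau^2/8\qquad\text{or}\qquad\langle v_T,y_{kt}\rangle\ge1/2\ \text{ for some }k,t. \tag{8}
$$

In this step, constants are independent of $\nu,R,\eta$.

The derivative in $y_t$ gives

$$
w_t=\chi(|w|/R)\sum_{k\in S}s_kU_kG'(y_{kt})^\top\pi(w_{kt})+O(\eta).
$$

Hence $|w_t|\le C_1$. Take $R=C_1\sqrt{2\nu+1}$, so that the cutoff equals one near this point. Multiplying by $U_k^\top$ and using (6) gives

$$
|w_{kt}|=O(\eta)\qquad\text{if }k\notin S\text{ or }|y_{kt}|\ge3. \tag{9}
$$

For small $\eta$, we conclude that $s_k=0$ implies $r_k<\tau^2/8$, and hence $u_k=0$.

For $k\in S$, set $\Delta_k=2\sum_{l\in S}H_l\,\partial s_l/\partial r_k$. Since $|\pi(z)|\le|z|$,

$$
|\Delta_k|\le C\max_{l\in S}\sum_t|w_{lt}|=O(\nu). \tag{10}
$$

The derivative in $w_t$, multiplied by $U_k^\top$ for $k\in S$, now gives

$$
y_{kt}+(t-\Delta_k)w_{kt}-s_k\pi'(w_{kt})^\top G(y_{kt})=O(\nu\eta). \tag{11}
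$$

Assume $\nu\eta\le1$. Use (11) when $|y_{kt}|<3$ and (9) otherwise. Together with $|w_t|\le C_1$, they yield

$$
|w_{kt}|\le\frac{C}{1+|t-\Delta_k|}+\frac C\nu .
$$

Summing over $t$ improves (10) to $|\Delta_k|\le C\log\nu$. Fix $\nu$ so large that this is at most $\nu$.

Suppose that $s_k=1$ and $u_k<1$ for some $k$. Then $|w_{kt}|<\tau/2$ and $\pi'(w_{kt})=I$ for all $t$. Choose $t$ with $|t-\Delta_k|\le1$. For small $\eta$, (11) gives $|y_{kt}-G(y_{kt})|\le\tau$, and (7) proves (8).

Otherwise, for every $k$, $s_k=1$ implies $u_k=1$ and $s_k=0$ implies $u_k=0$. Since $0\le\Gamma_k\le1$, the first implication excludes $\Gamma_k(u)-u_k\ge2\tau$. The second excludes $\Gamma_k(u)-u_k<0$. Lemma 6(c) gives $u_T\ge1/2$, and (8) follows again.

*Step 4: reduction to (5).* Let $J(y,w)=(w,y)$, and take

$$
\varphi=h,\qquad \psi(\zeta)=\tfrac12\,\chi\big(|\zeta|/(C_2+1)\big)\langle\zeta,J\zeta\rangle .
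$$

Both functions have gradients and Hessians bounded in terms of $C_2$. Choose $\rho$ to exceed both gradient bounds by more than one.

A point with residual at most $\varepsilon_1=\eta/2$ in (5) satisfies

$$
\zeta+\nabla\varphi(\xi)+\mu\xi=e,\qquad-\xi+\nabla\psi(\zeta)+\mu'\zeta=e',
$$

with $|e|,|e'|\le\varepsilon_1$ and $\mu,\mu'\ge0$. Here $\mu>0$ requires $|\xi|=\rho$, and $\mu'>0$ requires $|\zeta|=\rho$.

If either multiplier vanishes, its equation puts the other variable inside the ball, so both vanish. If both are positive, pairing the first equation with $\zeta$ gives $\langle\xi,\zeta\rangle<0$. Pairing the second with $\xi$ gives $\langle\xi,\zeta\rangle>0$, a contradiction.

Thus $\mu=\mu'=0$ and $|\zeta|\le C_2+1$, so $\nabla\psi(\zeta)=J\zeta$. It follows that $J\xi+\nabla h(\xi)=e-Je'$. Hence $\xi$ satisfies (8).

*Step 5: counting queries.* The function $\psi$ is fixed, so only queries to $h$ carry information. Call $\xi$ *$l$-blind* if

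$$
r_k<\tau^2/8\ \text{ for all }k>l,\qquad \langle v_j,y_{kt}\rangle<\tau\ \text{ for all }j>l\text{ and all }k,t.
$$

By (8), no solution is $l$-blind for $l<T$. Let $h^{(l)}$ be obtained from $h$ by setting $v_j$ and $U_j$ to zero for $j>l$. By Lemma 6(a),(b), $h=h^{(l+2)}$ near every $l$-blind point, for $l\ge1$.

Take a deterministic algorithm with at most $T/2$ queries, counting its output as a query. Answer query $i$ using $h^{(2i+1)}$, and stop if the algorithm has no valid continuation. The $i$th point then depends only on $(v_j,U_j)_{j\le2i-1}$. If it is $(2i-1)$-blind for every $i$, this run coincides with the run on $h$, and the algorithm fails.

A uniform unit vector $v\in\mathbb R^q$ and a fixed unit vector $a$ satisfy $\Pr(|\langle a,v\rangle|\ge s)\le2e^{-qs^2/2}$. We use this in two ways.

- Each inner-product condition in (6) or in blindness fails with probability $e^{-\Omega(m)}$. For blindness, $v_j$ is independent of the query and of all $U_k$, and $|y_{kt}|\le\rho$.
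- By $1/4$-nets, each condition $\|U_j^\top U_l\|\le\eta$ fails with probability at most $2\cdot81^me^{-\Lambda m\eta^2/8}$. The same holds for $|U_k^\top w_t|\le\eta|w_t|$ when $k>2i-1$. Take $\eta^2\rho^2<\tau^2/8$, and then $\Lambda$ large.

There are $O(T^3)$ conditions. With $T=\lfloor e^{c'm}\rfloor$ and $c'$ small, all hold with probability $1-o(1)$. Conditioning on (6) gives a distribution of admissible instances on which every such algorithm fails with probability $1-o(1)$. Averaging covers randomized algorithms. ∎

## VI. Proofs of the main results

We use two published lower bounds for deterministic algorithms with value and gradient queries.

**(L1)** In sufficiently high dimension, minimizing a convex $1$-smooth function over the unit ball to accuracy $\varepsilon$ requires $\Omega(\varepsilon^{-1/2})$ queries [15].

**(L2)** For a $1$-smooth, possibly nonconvex $\varphi$ on $[0,1]^2$, solving $0\in\nabla\varphi+\mathcal N_{[0,1]^2}$ to residual $\varepsilon$ requires $\Omega(\varepsilon^{-1/2})$ queries [16]; see also [17].

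We also use two elementary facts about the step $x^+=\mathrm{proj}_X(x-\alpha F(x))$.

**(E1)** The residual at $x^+$ is at most $(\alpha^{-1}+\mathrm{Lip}\,F)\,|x-x^+|$.

**(E2)** Since $X$ is a product, $\mathrm{proj}_X$ is the projection in every weighted norm. If $F$ is $\mu$-strongly monotone and $\ell$-Lipschitz in such a norm, the step is a contraction with factor $\sqrt{1-\alpha\mu}$ for $0<\alpha\le\mu/\ell^2$. Its fixed point is the equilibrium.

### Proof of Proposition 1 (Krasnoselskij iteration)

If $M\in\mathcal S$, then $F$ is strongly monotone and Lipschitz in a weighted norm, with constants independent of $d$. Facts (E1) and (E2) give (ii), which implies (iii).

If $M\notin\mathcal S$, Lemma 3(i) realizes a number $W\le0$. For any convex $\varphi$, the function $f=\varphi-W|\cdot|^2/2$ is convex, and (3) is the optimality condition for $\varphi$. On the unit ball, residual $\varepsilon$ implies suboptimality at most $2\varepsilon$. Lemma 2 and (L1) give the lower bound. ∎

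### Proof of Theorem 1 (Mann iteration and high accuracy)

*(i) ⇒ (ii).* Let all $g_i$ be $\mu$-strongly convex. Then $F=(\nabla g-\mu I)+(M+\mu I)$ is strongly monotone in a weighted norm. Fact (E2) applies for all large $k$. The product of the contraction factors tends to zero because $\sum_k\alpha_k=\infty$.

*(ii) ⇒ (i).* Suppose that $M\notin\overline{\mathcal S}$. Take $S$, $V$ and $\beta_i>0$ from (4), normalized so that $|V|=1$. For $i\in S$, let

$$
X_i=\{tV_i:|t|\le1\},\qquad g_i(tV_i)=\beta_it^2/2,
$$

and let $X_i=\{0\}$ otherwise. By (4), every $tV$ with $|t|\le1$ is an equilibrium, and hence a constant solution of (2). This contradicts (ii).

*(i) ⇒ (iii).* For $\delta>0$, let $\kappa(\delta)$ be the infimum of those $t$ for which some weight matrix satisfies

$$
I\preceq D\preceq tI,\qquad D(M+\delta I)+(M+\delta I)^\top D\succeq0.
$$

This function is finite and nonincreasing, and it is semialgebraic by the Tarski–Seidenberg theorem. Semialgebraic functions of one variable grow at most polynomially [18, §2.6]. Hence $\kappa(\delta)\le C\delta^{-a}$ on $(0,1]$ for some $C,a$.

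Take $\delta=\varepsilon/(4\sqrt N)$ and such a $D\preceq2\kappa(\delta)I$. The map $F_\delta=F+2\delta I$ is $\delta$-strongly monotone in $|\cdot|_D$ and differs from $F$ by at most $\varepsilon/2$ on $X$. Its Lipschitz constant in that norm is polynomial in $1/\varepsilon$.

Let $\Psi$ consist of $\mathrm{proj}_X$ followed by the step in (E2) for $F_\delta$, with the largest step size allowed there. This is a contraction whose factor is below one by an inverse polynomial in $1/\varepsilon$. By (E1), there is an inverse-polynomial $\eta$ such that $|x-\Psi(x)|_D\le\eta$ makes $\Psi(x)$ an $\varepsilon$-equilibrium. Iterating $\Psi$ therefore shows that

$$
M\in\overline{\mathcal S}\quad\Longrightarrow\quad\sup_dQ_M(d,L,\varepsilon)\le\varepsilon^{-O(1)}. \tag{12}
$$

For (iii), we use cutting planes as in [19]. The fixed point $x^*$ of $\Psi$ satisfies

$$
\langle x-\Psi(x),D(x^*-x)\rangle\le-\tfrac12|x-\Psi(x)|_D^2 .
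$$

Unless $|x-\Psi(x)|_D\le\eta$, a query thus gives a half-space through $x$ that contains the $|\cdot|_D$-ball of radius $\eta/2$ around $x^*$.

Start with a ball of polynomial radius that contains this small ball, and always cut at the centroid. Each cut leaves at most a fraction $1-1/e$ of the volume [20]. The procedure stops after $O(nd\log(1/\varepsilon))$ queries.

*(iii) ⇒ (iv)* is immediate.

*(iv) ⇒ (i), and the lower bound.* If $M\notin\overline{\mathcal S}$, Lemma 3(i) realizes a number $W<0$ with $r\le n$. For every $1$-smooth $\varphi$ on $[0,1]^2$, the function $f=|W|(\varphi+|\cdot|^2/2)$ is convex. Then (3) is a positive multiple of the inclusion in (L2). Lemma 2 gives $Q_M(2n,L,\varepsilon)=\Omega(\varepsilon^{-1/2})$, which excludes (iv). ∎

### Proof of Theorem 2 (Tractability)

*(i) ⇒ (ii).* Order the components so that each depends only on earlier ones, and solve them in that order. Earlier strategies add known linear terms to the local costs. The squared residuals of the components add, so it suffices to treat one component. Components in $\overline{\mathcal S}$ are covered by (12).

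For a team matrix, we use the standard regularization for nonconvex-concave problems [6]. Write $x=(y,z)$ according to $S_+,S_-$, and let $\Sigma=\mathrm{diag}(\sigma_iI_{n_i})$. The function

$$
\Phi(y,z)=\sum_i\sigma_ig_i(x_i)+\tfrac12\langle x,\Sigma Mx\rangle
$$

has gradient $\Sigma F$ and is concave in $z$. Up to constant factors, the residual in (1) is the first-order residual of $\min_y\max_z\Phi$.

Let $P(y)=\max_z\{\Phi(y,z)-\varepsilon|z|^2/2\}$. Its maximizer $z^*(y)$ is $O(1/\varepsilon)$-Lipschitz. Hence $\nabla P(y)=\nabla_y\Phi(y,z^*(y))$ is $\ell$-Lipschitz, with $\ell=C/\varepsilon$.

Given $y$, facts (E1) and (E2) produce $z$ with $|z-z^*(y)|\le\varepsilon$ and inner residual at most $\varepsilon$, using polynomially many queries. Take a projected step from $y$ to $y^+$ along $-\nabla_y\Phi(y,z)/\ell$. With $t=\ell|y^+-y|$, smoothness gives

$$
P(y^+)\le P(y)-\frac{t^2}{2\ell}+\frac{C\varepsilon t}{\ell}.
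$$

After the first step, $P$ exceeds its minimum by $O(\ell)$, since the step minimizes a quadratic model that is within $O(\ell)$ of $P$ on the bounded domain. Therefore one of the first $O(\varepsilon^{-4})$ steps has $t=O(\varepsilon)$. At that step, $(y^+,z)$ has residual $O(\varepsilon)$. Rescaling $\varepsilon$ proves (ii).

*(ii) ⇒ (iii)* is immediate.

*(iii) ⇒ (i), and the exponential bounds.* If (i) fails, Lemmas 5 and 7 give the lower bound $e^{\Omega(d)}$ at constants $L,\varepsilon_0$, for large $d$ divisible by a fixed integer. Monotonicity extends it to all large $d$. The reductions simulate one query at a time, so they also apply to randomized algorithms.

For the upper bound, query an $(\varepsilon_0/C)$-net of $X$, which has $e^{O(d)}$ points. One of them is close to an equilibrium. By (E1), the shortest projected step from a net point, with $\alpha=1$, ends at an $\varepsilon_0$-equilibrium. ∎

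## VII. Application to multi-agent systems

### A. Generic networks

**Corollary 1.** Let $N\ge3$. For almost every $M$, either Proposition 1(ii) holds, or $Q_M(d,L,\varepsilon_0)=e^{\Theta(d)}$ for some $L,\varepsilon_0>0$. □

*Proof.* Each line $\{M+tI:t\in\mathbb R\}$ meets $\overline{\mathcal S}\setminus\mathcal S$ at most once, so this set has measure zero. Almost every matrix has a single component. For indices $j,k,l$ in three different blocks, a team matrix satisfies the nontrivial polynomial equation

$$
M(j,k)M(k,l)M(l,j)=M(k,j)M(l,k)M(j,l).
$$

Team matrices thus have measure zero as well. Apply Proposition 1 and Theorem 2. ∎

### B. Consensus games on directed graphs

Let $P$ be an irreducible row-stochastic matrix with zero diagonal, and let $a\ge0$. Agent $i$ minimizes

$$
g_i(x_i)+\tfrac12\Big|x_i-a\sum_jP_{ij}x_j\Big|^2,\qquad x_i\in X_i\subset\mathbb R^d .
$$

The coupling is $M=I-aP$, which is a Laplacian for $a=1$.

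**Corollary 2.** For these games:

(i) if $a<1$, then $O(\log(1/\varepsilon))$ queries suffice in every dimension;

(ii) if $a=1$, then $O(d\log(1/\varepsilon))$ queries suffice;

(iii) if $a>1$ and $P$ is reversible, polynomially many queries in $1/\varepsilon$ suffice, and $\Omega(\varepsilon^{-1/2})$ are needed for large $L$ and $d\ge2N$;

(iv) if $a>1$ and $P$ is not reversible, then $e^{\Omega(d)}$ queries are needed for suitable constants $L,\varepsilon_0$. □

*Proof.* The matrix $P$ is nonexpansive in the norm weighted by its stationary distribution. Hence $M\in\mathcal S$ for $a<1$, and $M\in\overline{\mathcal S}$ for $a=1$. For $a>1$, the eigenvalue $1-a$ excludes $\overline{\mathcal S}$. The equations $\sigma_iP_{ij}=\sigma_jP_{ji}$ force all $\sigma_i$ to have one sign. Thus $M$ is a team matrix exactly when $P$ is reversible. ∎

The three-node digraph simulated in [1] is not reversible. On it, every gain $a>1$ makes equilibrium seeking exponentially hard, at an accuracy that depends on $a$.

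### C. Two-player bilinear games

Consider the costs $g_1(x_1)+\langle x_1,C_1x_2\rangle$ and $g_2(x_2)+\langle x_1,C_2x_2\rangle$, with fixed nonzero $C_1,C_2\in\mathbb R^{n_1\times n_2}$.

**Corollary 3.** If $C_2$ is a negative multiple of $C_1$, the statements of Theorem 1 hold. If it is a positive multiple, they fail, but those of Theorem 2 hold. In every other case, the exponential bound of Theorem 2 applies. □

*Proof.* The coupling has one component, and it is a team matrix exactly when $C_1$ and $C_2$ are proportional. If their ratio is negative, then $DM$ is skew-symmetric for suitable weights, so $M\in\overline{\mathcal S}$.

In all other cases, some matrix $Z$ has $\langle C_1,Z\rangle<0$ and $\langle C_2,Z\rangle<0$. Factor $Z=V_1V_2^\top$. Then $\langle V_i,(MV)_i\rangle<0$ for $i=1,2$, so $M\notin\overline{\mathcal S}$ by Lemma 1. ∎

## VIII. Conclusion and outlook

For linearly coupled games with arbitrary convex local costs and growing dimension, limits of weighted strict pseudocontractions are exactly the couplings that admit polynomially many queries in $d$ and $\log(1/\varepsilon)$. Team structure is the only further source of polynomial complexity in $d$ and $1/\varepsilon$.

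The results count queries rather than arithmetic operations, and they do not classify games with scalar strategies. It also remains to determine how the accuracy $\varepsilon_0$ in Theorem 2 depends on the distance from $M$ to the tractable classes.

## References

[1] G. Belgioioso, F. Fabiani, F. Blanchini, S. Grammatico, "On the convergence of discrete-time linear systems: A linear time-varying Mann iteration converges iff the operator is strictly pseudocontractive," arXiv:1803.10469, 2018.

[2] S. Grammatico, "Proximal dynamics in multi-agent network games," *IEEE Trans. on Control of Network Systems*, 2018.

[3] F. Parise, A. Ozdaglar, "A variational inequality framework for network games: Existence, uniqueness, convergence and sensitivity analysis," *Games and Economic Behavior*, 2019.

[4] J. B. Rosen, "Existence and uniqueness of equilibrium points for concave n-person games," *Econometrica*, 1965.

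[5] D. Monderer, L. S. Shapley, "Potential games," *Games and Economic Behavior*, 1996.

[6] M. Nouiehed, M. Sanjabi, T. Huang, J. D. Lee, M. Razaviyayn, "Solving a class of non-convex min-max games using iterative first order methods," *NeurIPS*, 2019.

[7] I. Anagnostides, F. Kalogiannis, I. Panageas, E.-V. Vlatakis-Gkaragkounis, S. McAleer, "Algorithms and complexity for computing Nash equilibria in adversarial team games," *ACM EC*, 2023.

[8] M. D. Hirsch, C. H. Papadimitriou, S. A. Vavasis, "Exponential lower bounds for finding Brouwer fixed points," *J. Complexity*, 1989.

[9] Y. Cai, C. Daskalakis, "On minmax theorems for multiplayer games," *SODA*, 2011.

[10] I. Anagnostides, I. Panageas, T. Sandholm, J. Yan, "The computational complexity of team zero-sum games," arXiv:2606.16139, 2026.

[11] M. Bernasconi, M. Castiglioni, "The complexity of min-max optimization with product constraints," arXiv:2602.04665, 2026.

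[12] M. Bernasconi, M. Castiglioni, A. Celli, A. Hollender, "Min-max optimization requires exponentially many queries," arXiv:2605.13806, 2026.

[13] G. P. Barker, A. Berman, R. J. Plemmons, "Positive diagonal solutions to the Lyapunov equations," *Linear and Multilinear Algebra*, 1978.

[14] Y. Carmon, J. C. Duchi, O. Hinder, A. Sidford, "Lower bounds for finding stationary points I," *Mathematical Programming*, 2020.

[15] C. Guzmán, A. Nemirovski, "On lower complexity bounds for large-scale smooth convex optimization," *J. Complexity*, 2015.

[16] S. A. Vavasis, "Black-box complexity of local minimization," *SIAM J. Optimization*, 1993.

[17] S. Bubeck, D. Mikulincer, "How to trap a gradient flow," arXiv:2001.02968, 2020.

[18] J. Bochnak, M. Coste, M.-F. Roy, *Real Algebraic Geometry*, Springer, 1998.

[19] K. Sikorski, C. W. Tsay, H. Woźniakowski, "An ellipsoid algorithm for the computation of fixed points," *J. Complexity*, 1993.

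[20] B. Grünbaum, "Partitions of mass-distributions and of convex bodies by hyperplanes," *Pacific J. Mathematics*, 1960.
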